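\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\hth}{\widehat{\theta}}

\title{The Sharp Continuity Correction for the\\ Elliptically Optimal Confidence Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elliptically optimal (EO) interval for a difference of two binomial
proportions has closed-form bounds, but its coverage is guaranteed only under
the normal approximation. For every pair of sample sizes, the exact coverage of
the nominal $95\%$ interval falls below $84\%$ somewhere. We determine the
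smallest continuity correction that restores the guarantee in each tail for all
designs. At every confidence level of at least $95\%$ it is $(z^2+2)/6$ times
the largest weight of a single observation, where $z$ is the usual normal
quantile. At $95\%$ this is less than one observation. The corrected interval
remains explicit, and it is valid for any number of populations, any linear
combination of their proportions and all sample sizes. The guarantee follows
from a sharp form of Bernstein's inequality: a sum of independent variables with
ranges at most one and total variance $\sigma^2$ exceeds its mean by
$z\sigma+(z^2+2)/6$ with probability at most $1-\Phi(z)$, for every $z\ge1.95$.
\end{abstract}

\section{Introduction}

An analyst who wants an interval for the difference of two proportions usually
has to choose between a formula and a guarantee. The score method of
\citet{Wilson} and its descendants are easy to compute, but they are justified by
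a limit theorem. Exact unconditional intervals hold their level at every sample
size, but they are found by numerical searches over the nuisance parameter; see
\citet{FH} for a review and \citet{Lu} for linear combinations.

\citet{Mohammed} defines the \emph{elliptically optimal} (EO) interval as the
range of $p_1-p_2$ over the part of the score ellipse lying in the unit square.
His main theorem solves this programme in six cases. The construction amounts to
maximising the variance over the nuisance parameter. That device goes back to
\citet{Peskun}, and \citet{MA} extended it to linear combinations of several
proportions. The coverage statements for these intervals rest on the normal
approximation.

We ask how much the EO interval must be widened for its coverage statement to
hold under the binomial law itself. There is a natural candidate. For a Poisson
count with large variance $\sigma^2$, the expansion of \citet{CF}, together with
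the usual half-unit for discreteness, places the upper critical value at distance
\begin{equation}\label{eq:cz}
z\sigma+c(z),\qquad c(z)=\frac12+\frac{z^2-1}{6}=\frac{z^2+2}{6},
\end{equation}
from the mean. We prove that for $z\ge1.95$ this asymptotic expression is an
upper bound, with no remainder, for every sum of independent variables of range
at most one. It follows that $c(z)$ is exactly the correction the EO interval
needs, for two populations or for any other number.

The closest earlier inequalities are of two kinds. For a single binomial law,
\citet{AD} and \citet{ZS} bound the tails by normal tails. Combined with
Bennett's estimate of the rate function, their result gives \eqref{eq:cz} with
the larger constant $1+z^2/6$, and it does not cover unequal weights. For general
bounded summands, the inequalities of Bernstein and of \citet{Bentkus} do not
attain the leading term $z\sigma$. Those of \citet{FGL} and \citet{AM} do attain
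it, but they carry remainder terms and do not identify the best constant. For the
mean of a single bounded sample, Gaffke's interval is now known to be valid
\citep{VT} and first-order efficient \citep{Ming}; its endpoints are quantiles of
Dirichlet averages. We know of no earlier proof that \eqref{eq:cz} is an upper
bound.

Section~\ref{sec:region} sets up the corrected region, and
Section~\ref{sec:interval} gives its projection and the main theorem.
Section~\ref{sec:coverage} presents the tail inequality and the steps leading to
it. Section~\ref{sec:comparison} discusses the cost and the limits of the method,
and Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

\section{The score region with a continuity correction}\label{sec:region}

Let $X_i\sim\mathrm{Bin}(n_i,p_i)$, $i=1,\dots,k$, be independent, put
$\widehat p_i=X_i/n_i$, and fix non-zero real weights $w_i$. The estimand, its
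estimator and the variance of the estimator are
\[
\theta=\sum_iw_ip_i,\qquad \hth=\sum_iw_i\widehat p_i,\qquad
V(p)=\sum_i\frac{w_i^2p_i(1-p_i)}{n_i}.
\]
The estimand ranges over $[\theta_-,\theta_+]$, where
$\theta_\pm=\theta_0\pm\frac12\sum_i|w_i|$ and $\theta_0=\frac12\sum_iw_i$. One
observation from population $i$ has weight $b_i=|w_i|/n_i$, and we set
$b=\max_ib_i$. For a difference of two proportions, $b=1/\min(n_1,n_2)$.

Write $\Pb=1-\Phi$, and let $z=z_{\alpha/2}>0$ satisfy $\Pb(z)=\alpha/2$. For
$c\ge0$ define
\[
\Omega_c=\Bigl\{q\in[0,1]^k:\ \Bigl|\hth-\sum_iw_iq_i\Bigr|\le z\sqrt{V(q)}+cb\Bigr\}.
\]
Thus $\Omega_0$ is the score ellipsoid cut by the unit cube. The \emph{corrected
EO interval} is the range of $\sum_iw_iq_i$ over $\Omega_c$. The programme of
\citet{Mohammed} is the case $k=2$, $w=(1,-1)$, $c=0$.

\section{The corrected elliptically optimal interval}\label{sec:interval}

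\subsection{The profiled variance}

Let $V^*(\theta)$ be the maximum of $V(q)$ over $q\in[0,1]^k$ with
$\sum_iw_iq_i=\theta$. For $\tau\in[-b,b]$ put
\[
\vartheta(\tau)=\theta_0+\frac12\sum_in_i\max\{-b_i,\min(\tau,b_i)\},\qquad
v(\tau)=\frac14\sum_in_i(b_i^2-\tau^2)_+ .
\]
The function $\vartheta$ increases strictly from $\theta_-$ to $\theta_+$. We
call the numbers $\pm b_i$ the \emph{knots}. To consecutive knots $\tau'<\tau''$
we attach the index set $I=\{i:b_i\ge\max(|\tau'|,|\tau''|)\}$ and the constants
\begin{equation}\label{eq:NQM}
N=\sum_{i\in I}n_i,\qquad Q=\sum_{i\in I}\frac{w_i^2}{4n_i},\qquad
M=\theta_0+\frac{\operatorname{sgn}(\tau'+\tau'')}{2}\sum_{i\notin I}|w_i|.
\end{equation}

\begin{lemma}\label{lem:profile}
The function $V^*$ is concave and symmetric about $\theta_0$, and
$V^*(\vartheta(\tau))=v(\tau)$. In particular $V^*(\theta_\pm)=0$, and
$V^*(\theta)=Q-(\theta-M)^2/N$ on $[\vartheta(\tau'),\vartheta(\tau'')]$.
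\end{lemma}
\begin{proof} See Appendix~\ref{app:profile}. \end{proof}

\subsection{The bounds}

\begin{definition}\label{def:bounds}
Put $y=\hth-cb$. If $y\le\theta_-$, set $L_c=\theta_-$. Otherwise let $\tau''$ be
the smallest knot with $\vartheta(\tau'')+z\sqrt{v(\tau'')}\ge y$, and let
$\tau'$ be the preceding knot. With the constants \eqref{eq:NQM}, set
\begin{equation}\label{eq:L}
L_c=M+\frac{N(y-M)-z\sqrt{N\{(N+z^2)Q-(y-M)^2\}}}{N+z^2}.
\end{equation}
The upper bound is $U_c(\hth)=2\theta_0-L_c(2\theta_0-\hth)$.
\end{definition}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $k\ge1$, the weights and the sample sizes be arbitrary, and let
$c(z)=(z^2+2)/6$.
\begin{itemize}
\item[$(a)$] \emph{Closed form.} For all $z>0$ and $c\ge0$, the corrected EO
interval is $[L_c,U_c]$.
\item[$(b)$] \emph{Exact guarantee.} If $\alpha\le0.05$ and $c=c(z)$, then under
the binomial law
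\[
\Prob_p(\theta<L_c)\le\frac\alpha2\quad\text{and}\quad
\Prob_p(\theta>U_c)\le\frac\alpha2\qquad\text{for every }p\in[0,1]^k.
\]
\item[$(c)$] \emph{Sharpness.} If $0\le c<c(z)$, there is $n_0=n_0(c,z)$ such that
$\sup_p\Prob_p(\theta<L_c)>\alpha/2$ in every design containing a population with
$b_i=b$ and $n_i\ge n_0$. For a difference of two proportions, these are all
designs with $\min(n_1,n_2)\ge n_0$.
\item[$(d)$] \emph{The uncorrected interval.} If $\alpha=0.05$, then
$\inf_p\Prob_p(L_0\le\theta\le U_0)<0.84$ in every design.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
Part $(a)$ contains Theorem~1 of \citet{Mohammed}. For $w=(1,-1)$ and $c=0$, the
central piece has $M=0$ and $N=n_1+n_2$, and \eqref{eq:L} is his bound $L_3$. The
outer pieces have $M=\pm\frac12$ and $N=\min(n_1,n_2)$, and they give his $L_1$
and $L_2$. For general $k$ the central piece corresponds to the Peskun-type
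interval of \citet{MA}. Part $(a)$ is elementary, and the substance of the theorem
is that the constants in $(b)$ and $(c)$ coincide.
\end{remark}

\section{Coverage of the corrected interval}\label{sec:coverage}

\subsection{A Bernstein inequality with the normal quantile}

\begin{theorem}\label{thm:tail}
Let $S$ be a sum of finitely many independent random variables, each confined to
an interval of length at most $b$, where $b>0$. Let $\sigma^2$ be the variance of
$S$. Then, for every $z\ge1.95$,
\[
\Prob\Bigl(S-\E S\ge z\sigma+\frac{z^2+2}{6}\,b\Bigr)\le\Pb(z).
\]
For no such $z$ can $(z^2+2)/6$ be replaced by a smaller number.
\end{theorem}
\begin{proof} See Appendix~\ref{app:tail}. \end{proof}

The proof writes the tail probability as an integral along the exponentially
tilted family. The integrand involves the probabilities that individual summands
are pivotal, which are unknown in general. For a worst-case sum, however, they are
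determined up to a common factor by a Lagrange condition. This makes a direct
comparison with the Poisson law possible.

Passing to a worst case is a strategy of \citet{Hoeffding56}. The expression of a
derivative through pivotal events is the Margulis--Russo formula \citep{Russo}.

\subsection{Worst-case sums}

After translating and rescaling we may take $b=1$ and $S=Y_1+\dots+Y_\nu$ with
independent $Y_j\in[0,1]$. Write $m=\E S$ and $V=\sigma^2$. Fix $\nu$, $z>0$ and a
threshold $T$. Call the system $(Y_j)$ \emph{admissible} if $m+z\sigma+c(z)\le T$,
and put $F=\Prob(S\ge T)$ and $d=T-m$.

Suppose $Y_j$ takes exactly two values, $y_j$ and $y_j+h_j$, the larger with
probability $p_j\in(0,1)$. We then write
\[
\beta_j=h_jp_j,\qquad V_j=h_j^2p_j(1-p_j),\qquad
\kappa=\frac{z}{2\sigma},\qquad \omega_j=1+\kappa(h_j-2\beta_j).
\]

\begin{lemma}\label{lem:extremal}
Suppose some admissible system has $F>0$. Then $F$ is maximised by an admissible
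system in which each $Y_j$ takes at most two values. This system has $\sigma>0$,
$0<F<1$ and $d=z\sigma+c(z)$. Moreover there is $\mu>0$ such that, for every
non-constant $Y_j$,
\[
\beta_j\le\frac{\sigma}{z},\qquad \omega_j>0,\qquad
\frac{\partial F}{\partial p_j}=\mu h_j\omega_j .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:extremal}. \end{proof}

We call such a system \emph{extremal}. From now on, indices run over its
non-constant summands. Put
\[
\Lambda(t)=\log\E e^{t(S-m)},\qquad
\rho_j(t)=\frac1{1-p_j+p_je^{h_jt}},\qquad
\pi_j=\frac{V_j\omega_j}{\sum_iV_i\omega_i}.
\]

\begin{lemma}\label{lem:odds}
An extremal system satisfies $F/(1-F)\le I_-/I_+$, where $I_-$ and $I_+$ are the
integrals of $\sum_j\pi_j\rho_j(t)\,e^{dt-\Lambda(t)}$ over $t<0$ and $t>0$
respectively. The integral $I_+$ is finite, and
\begin{equation}\label{eq:average}
\sum_j\pi_j\rho_j(t)\ge\frac{\Lambda'(t)}{V(e^t-1)}\qquad(t>0).
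\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:odds}. \end{proof}

\subsection{Comparison with the Poisson law}

Let $\Gamma_a$ denote a gamma variable with shape $a$ and unit scale, and set
\[
G=\Prob(\Gamma_{V+d}\le V).
\]
When $V+d$ is an integer, $G$ is the probability that a Poisson variable of
variance $V$ exceeds its mean by at least $d$.

\begin{lemma}\label{lem:poisson}
Consider an extremal system with $x=d-1>0$. Put $\beta_{\max}=\max_j\beta_j$,
$\bar\beta=\sum_j\pi_j\beta_j$ and
\[
A=\frac1{1-G}\left(\frac{2x^3}{3(V+x)(2V+x)}-\frac Gx\right).
\]
If $A\ge0$, then
\begin{equation}\label{eq:comparison}
\frac F{1-F}\le\frac G{1-G}\cdot\frac{1+\bar\beta/(d-\beta_{\max})}{1+\bar\beta A}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:poisson}. \end{proof}

For $z\ge1.95$ the last factor in \eqref{eq:comparison} turns out to be at most
one when $d\ge4$. For smaller $d$ it is absorbed by the gap between $G$ and
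$\Pb(z)$, which the next lemma measures.

\begin{lemma}\label{lem:gamma}
For all $\sigma,z>0$, with $V=\sigma^2$ and $d=z\sigma+c(z)$,
\[
G\le e^{-s}\,\Pb(z),\qquad\text{where}\quad
s=0.032\,z^2\min\bigl\{1,(0.4\,z/\sigma)^2\bigr\}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:gamma}. \end{proof}

\section{Comparison and Discussion}\label{sec:comparison}

\subsection{The cost of the guarantee}

Table~\ref{tab:cost} compares three rules that can be inverted by
\eqref{eq:L}. The corrected rule improves on Bernstein's inequality in both terms.

\begin{table}[ht]
\centering
\caption{Largest accepted value of $|\hth-\theta|$ at the $95\%$ level.}
\label{tab:cost}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Rule & Critical distance & Minimum exact coverage\\
\hline
EO & $1.960\sqrt{V^*(\theta)}$ & below $0.84$\\
Bernstein & $2.716\sqrt{V^*(\theta)}+1.230\,b$ & at least $0.95$\\
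Corrected EO & $1.960\sqrt{V^*(\theta)}+0.974\,b$ & at least $0.95$\\
\hline
\end{tabular}
\end{table}

For example, with $n_1=60$, $n_2=30$ and an observed difference of $0.5$, the EO
interval is $[0.289,0.670]$ and the corrected interval is $[0.255,0.698]$.

\subsection{Removing the least-favourable variance}

The corrected interval still uses $V^*$ in place of $V$. It therefore keeps the
over-coverage, found by \citet{Mohammed}, that persists in large samples when
$V<V^*$. Theorem~\ref{thm:tail} involves the true variance, so the device of
\citet{BB} removes this defect. We use a variance bound of the type given by
\citet{MP}.

\begin{corollary}\label{cor:efficient}
Suppose every $n_i\ge2$ and $0<\delta<\alpha\le0.05$. Put
$z'=z_{(\alpha-\delta)/2}$ and
$\widehat V=\sum_iw_i^2\widehat p_i(1-\widehat p_i)/(n_i-1)$. The interval
\[
\hth\pm\Bigl\{z'\sqrt{\widehat V}+b\Bigl(z'\sqrt{\tfrac32\log(1/\delta)}+c(z')\Bigr)\Bigr\}
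\]
has coverage at least $1-\alpha$ for every $p$. For fixed $\alpha$, its length
divided by $2z\sqrt{V(p)}$ tends to one in probability whenever $\delta\to0$ and
$b^2\log(1/\delta)/V(p)\to0$. The number of populations may grow while the $n_i$
stay bounded.
\end{corollary}
\begin{proof} See Appendix~\ref{app:efficient}. \end{proof}

\subsection{What is not claimed}

The optimality in Theorem~\ref{thm:main} concerns corrections of the form $cb$
that control each tail at level $\alpha/2$. A smaller constant may suffice in one
fixed design, or if only the sum of the two tails is controlled. Exact intervals
computed numerically can be shorter than ours.

The guarantee is proved only for $z\ge1.95$. Some restriction is necessary,
because Theorem~\ref{thm:tail} is false for $0<z<1$ (Appendix~\ref{app:tail}).

\section{Conclusions}\label{sec:conclusions}

The projection of the score ellipsoid has a closed form for any linear combination
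of binomial proportions. At confidence levels of $95\%$ and above, shifting the
estimate outwards by $(z^2+2)/6$ observations of the largest weight makes both
bounds exactly valid, and no smaller constant does so for all designs.

Two questions remain. One is whether Theorem~\ref{thm:tail} holds for
$1\le z<1.95$. The other is the best correction when it may depend on $\theta$,
since the configurations that force $c(z)$ lie near the ends of the parameter
range.

\appendix
\section{Proofs}
\renewcommand{\thesubsection}{\thesection.\roman{subsection}}

We use the monotone form of l'H\^opital's rule several times: if $f$ and $g$
vanish at the left end of an interval, $g'>0$, and $f'/g'$ is non-decreasing, then
$f/g$ is non-decreasing.

\subsection{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Partial maximisation of the concave function $V$ gives a concave function, and the
map $q\mapsto(1-q_i)_i$ gives the symmetry. Put $u_i=w_i(q_i-\frac12)$. Then
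\[
V(q)=\sum_i\Bigl(\frac{n_ib_i^2}4-\frac{u_i^2}{n_i}\Bigr),\qquad
|u_i|\le\frac{n_ib_i}2,\qquad \sum_iu_i=\theta-\theta_0 .
\]
For $\theta=\vartheta(\tau)$, the point
$u_i^*=\frac12n_i\max\{-b_i,\min(\tau,b_i)\}$ is feasible. Every feasible $u$
satisfies
\[
\sum_i\frac{u_i^2-u_i^{*2}}{n_i}\ge\sum_i\Bigl(\frac{2u_i^*}{n_i}-\tau\Bigr)(u_i-u_i^*)\ge0.
\]
Indeed, the first factor vanishes unless $u_i^*$ is at an end of its range, and
then the two factors have the same sign. Hence $V^*(\vartheta(\tau))=v(\tau)$.
Between consecutive knots, $\vartheta(\tau)=M+N\tau/2$ and $v(\tau)=Q-N\tau^2/4$.
Eliminating $\tau$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:extremal}}\label{app:extremal}

An admissible system has $m<T$. Hence $F<1$, and $F>0$ forces $\sigma>0$.

\emph{Reduction to two values.} Take an admissible system with $F>0$ and fix $j$.
Put
\[
\phi(y)=y+\kappa(y-\E Y_j)^2,\qquad f(y)=\Prob(S-Y_j\ge T-y).
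\]
Replace $Y_j$ by another variable $Y_j'\in[0,1]$, independent of the rest. We have
$z\sigma'\le z\sigma+\kappa(V'-V)$ and
$\operatorname{Var}Y_j'\le\E(Y_j'-\E Y_j)^2$. Therefore
\[
m'+z\sigma'\le m+z\sigma+\E\phi(Y_j')-\E\phi(Y_j).
\]
So admissibility is preserved if $\E\phi$ is preserved.

By Carath\'eodory's theorem, some law with at most three atoms has the same $\E\phi$
and $\E f$ as $Y_j$. Maximising $\E f$ over laws on these atoms with the given
$\E\phi$ is a linear programme with two equality constraints. It has a solution
with at most two atoms. Treating each $j$ in turn gives an admissible system of
at most two-valued variables whose $F$ is no smaller.

\emph{Existence.} Parametrise such systems by $0\le y_j\le y_j+h_j\le1$ and
$p_j\in[0,1]$. The admissible parameters form a compact set. The function $F$ is a
finite sum of non-negative continuous functions multiplied by indicators of closed
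sets. It is therefore upper semicontinuous and attains its maximum.

\emph{First-order conditions.} For fixed values $y_j,h_j$, the function $F$ is
affine in each $p_j$. Summing over the non-constant $Y_j$,
\begin{equation}\label{eq:cov}
\sum_jh_jp_j(1-p_j)\frac{\partial F}{\partial p_j}
=\operatorname{Cov}\bigl(S,\mathbf 1\{S\ge T\}\bigr)>0,
\end{equation}
because $0<F<1$. Thus the gradient in these $p_j$ is non-zero, and \emph{every}
maximiser satisfies $m+z\sigma+c(z)=T$.

Raising the lower value of $Y_j$, with the upper value fixed, cannot decrease $F$.
It changes $m+z\sigma$ at the rate $(1-p_j)(1-2\kappa\beta_j)$. A negative rate
would produce a maximiser with slack in the constraint. Hence
$2\kappa\beta_j\le1$, that is, $\beta_j\le\sigma/z$. It follows that
$\omega_j\ge\kappa h_j>0$.

Finally, $\partial(m+z\sigma)/\partial p_j=h_j\omega_j\ne0$. The Lagrange
condition gives $\partial F/\partial p_j=\mu h_j\omega_j$, and $\mu>0$ by
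\eqref{eq:cov}. \qed

\subsection{Proof of Lemma~\ref{lem:odds}}\label{app:odds}

\emph{The odds.} Let $\Prob_t$ have density $e^{t(S-m)-\Lambda(t)}$ with respect
to $\Prob$. Under $\Prob_t$ the summands are independent, and $Y_j$ takes its
lower value with probability $1-p_j(t)=(1-p_j)\rho_j(t)$. The function
$F(t)=\Prob_t(S\ge T)$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, because
$0<F<1$.

Define the pivotal event $B_j=\{Y_j=y_j+h_j,\ T\le S<T+h_j\}$, so that
$\Prob(B_j)=p_j\,\partial F/\partial p_j$. Applying \eqref{eq:cov} under
$\Prob_t$ gives
\[
F'(t)=\sum_jh_j(1-p_j)\rho_j(t)\,\Prob_t(B_j).
\]
On $B_j$ we have $S-m\ge d$. Hence
$\Prob_t(B_j)\ge e^{dt-\Lambda(t)}\Prob(B_j)$ for $t>0$, and the reverse
inequality holds for $t<0$. By Lemma~\ref{lem:extremal},
$h_j(1-p_j)\Prob(B_j)=\mu V_j\omega_j$. With $C=\mu\sum_jV_j\omega_j$, integration
gives $F\le CI_-$ and $1-F\ge CI_+$. This proves the odds bound and the finiteness
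of $I_+$.

\emph{Inequality \eqref{eq:average}.} Fix $t>0$ and put $e_h=(e^{ht}-1)/h$ for
$0<h\le1$. This is increasing in $h$. We first show that
\begin{equation}\label{eq:eh}
h+2\Bigl(\frac1{e_h}-\frac1{e_1}\Bigr)\ge\frac{e_h}{e_1}.
\end{equation}
The claim is equivalent to $e_1/e_h\ge(2+e_h)/(2+he_h)$. We have
$e_h=2e^{ht/2}\sinh(ht/2)/h$, and $\sinh(ht/2)/h$ increases with $h$. Hence
\[
\frac{e_1}{e_h}\ge e^{(1-h)t/2}\ge1+(1-h)\frac{\tanh(ht/2)}h=\frac{2+e_h}{2+he_h}.
\]

Now $\rho_j=1/(1+\beta_je_{h_j})$, and differentiation gives
$\Lambda'=\sum_jV_j\rho_je_{h_j}$. Put $\rho_j^*=\rho_je_{h_j}/e_1\le\rho_j$. Then
\eqref{eq:average} says that $\sum_{i,j}V_iV_j\omega_i(\rho_i-\rho_j^*)\ge0$. By
symmetrising, it suffices to prove
\begin{equation}\label{eq:pair}
\omega_i(\rho_i-\rho_j^*)+\omega_j(\rho_j-\rho_i^*)\ge0\qquad
\text{whenever }\omega_i\ge\omega_j .
\end{equation}
If $\rho_i\ge\rho_j^*$, the left side is at least
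$\omega_j(\rho_i-\rho_i^*+\rho_j-\rho_j^*)\ge0$.

Suppose instead that $\rho_i<\rho_j^*$, and write $h=h_j$. Then
\[
1+\beta_ie_1\ge\frac1{\rho_i}>\frac1{\rho_j^*}=\frac{e_1}{e_h}+\beta_je_1,
\]
so $\beta_i-\beta_j>1/e_h-1/e_1$. Using \eqref{eq:eh} and $1-2\kappa\beta_i\ge0$,
\[
\omega_j=(1-2\kappa\beta_i)+\kappa\{h+2(\beta_i-\beta_j)\}
\ge\frac{e_h}{e_1}\,(1-2\kappa\beta_i+\kappa)\ge\frac{e_h}{e_1}\,\omega_i .
\]
Thus $\omega_j\rho_j\ge\omega_i\rho_j^*$. Adding
$\omega_i\rho_i\ge\omega_j\rho_i^*$ gives \eqref{eq:pair}. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Put $\Lambda_0(t)=V(e^t-1-t)$ and $g(t)=e^{dt-\Lambda_0(t)}$. Let $J_-$ and $J_+$
be the integrals of $g$ over $t<0$ and $t>0$. If $t$ has density proportional to
$g$, then $Ve^t$ has the law of $\Gamma_{V+d}$. Hence $J_-/J_+=G/(1-G)$. We write
$\E_g$ for expectation under this density, and $\E_-$, $\E_+$ for the conditional
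expectations given $t<0$ and $t>0$.

Write $\Lambda=\sum_j\Lambda_j$, with one term for each summand. Then
$\Lambda_j''(t)=h_j^2p_j(t)\{1-p_j(t)\}$, so
\begin{equation}\label{eq:logvar}
(\log\Lambda_j'')'=h_j\{1-2p_j(t)\}\quad\text{is decreasing, with values in }[-1,1].
\end{equation}
Put $\varepsilon_j=\beta_j+(1-h_j)/2$ and $\varepsilon=\sum_jV_j\varepsilon_j/V$.
The weight $\omega_j=1+\kappa-2\kappa\varepsilon_j$ is a decreasing function of
$\varepsilon_j$. Chebyshev's sum inequality therefore gives
\begin{equation}\label{eq:beps}
\bar\beta\le\sum_j\pi_j\varepsilon_j\le\varepsilon .
\end{equation}

\emph{Step 1: the negative half-line.} Given $t<0$, the density of $u=-t$ is
proportional to $e^{-du}$ times the decreasing function $e^{-\Lambda_0(-u)}$. So
$u$ is stochastically smaller than an exponential variable of rate $d$, and
\begin{equation}\label{eq:left}
\E_-e^{-\beta t}\le1+\frac\beta{d-\beta}\qquad(0\le\beta\le1).
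\end{equation}
For $t<0$, \eqref{eq:logvar} gives $\Lambda_j''(t)\ge V_je^t$, and hence
$\Lambda(t)\ge\Lambda_0(t)$. Jensen's inequality gives
$\rho_j(t)\le e^{-\beta_jt}$. Consequently
\begin{equation}\label{eq:Iminus}
I_-\le J_-\Bigl(1+\frac{\bar\beta}{d-\beta_{\max}}\Bigr).
\end{equation}

\emph{Step 2: a gamma expectation.} Put $D(t)=2V(\sinh t-t)$ and
\[
\chi(t)=D(t)-\frac{D'(t)}{\Lambda_0'(t)}=V(e^t-e^{-t}-2t)-1+e^{-t}.
\]
We claim that $\E_+\chi\ge A$. Let $a=V+x$, so that $Ve^t\sim\Gamma_{a+1}$. We use
$\E\Gamma_{a+1}=a+1$, $\E\Gamma_{a+1}^{-1}=1/a$, and the standard digamma bound
$\E\log\Gamma_{a+1}\le\log a+1/(2a)$. These give
\[
\E_g\chi\ge a-\frac{V^2}a-2V\log\frac aV .
\]
Simpson's rule overestimates $\int_V^au^{-1}\,\mathrm du$, since the integrand has
a positive fourth derivative. Thus
$\log(a/V)\le\frac x6\bigl(\frac1V+\frac8{a+V}+\frac1a\bigr)$, and
\[
\E_g\chi\ge\frac{2x}3\Bigl(\frac{a+V}a-\frac{4V}{a+V}\Bigr)=\frac{2x^3}{3(V+x)(2V+x)} .
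\]
For $t<0$ we have $\chi(t)\le e^{-t}-1$, so $\E_-\chi\le1/x$ by \eqref{eq:left}.
The claim follows from $\E_g\chi=G\,\E_-\chi+(1-G)\,\E_+\chi$.

\emph{Step 3: a monotone ratio.} Let $\Delta=\Lambda_0-\Lambda$. Then
$\Delta(0)=\Delta'(0)=\Delta''(0)=0$ and $\Delta'''(0)=2V\varepsilon$. By
\eqref{eq:logvar}, $\Lambda_j^{(4)}\le\Lambda_j''$, while
$\Lambda_0^{(4)}=\Lambda_0''$. So for $t>0$,
\[
(\Delta'''\sinh t-\Delta''\cosh t)'=(\Delta^{(4)}-\Delta'')\sinh t\ge0 .
\]
The bracket on the left vanishes at $0$. Hence
$\Delta''/D''=\Delta''/(2V\sinh t)$ is non-decreasing on $(0,\infty)$, with limit
$\varepsilon$ at $0$. Two applications of l'H\^opital's monotone rule show the
same for $\Delta/D$. In particular $\Delta$ is positive and increasing. Since
$(e^u-1)/u$ increases with $u$, the function
\[
R(t)=\frac{e^{\Delta(t)}-1}{D(t)}
\]
is non-decreasing on $(0,\infty)$, and $R\ge\varepsilon$.

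\emph{Step 4: the positive half-line.} Let $\Psi(t)=e^{dt}/\Lambda_0'(t)$ for
$t>0$. Its logarithmic derivative $d-e^t/(e^t-1)$ increases from $-\infty$ to
$x>0$. So $\Psi'$ changes sign once, from negative to positive, at some $t_1$. By
\eqref{eq:average},
\[
\infty>I_+\ge\int_0^\infty\Psi\Lambda'e^{-\Lambda},\qquad\text{while}\qquad
J_+=\int_0^\infty\Psi\Lambda_0'e^{-\Lambda_0}.
\]
We subtract and integrate by parts. The boundary term
$\Psi\,(e^{-\Lambda}-e^{-\Lambda_0})$ is $O(t^2)$ at $0$. It vanishes at infinity
because, for $t>t_1$,
$\Psi(t)e^{-\Lambda(t)}\le\int_t^\infty\Psi\Lambda'e^{-\Lambda}\to0$, and likewise
for $\Lambda_0$. Using the sign change of $\Psi'$ and the monotonicity of $R$, we
obtain
\[
I_+-J_+\ge\int_0^\infty\Psi'e^{-\Lambda_0}DR
\ge R(t_1)\int_0^\infty\Psi'e^{-\Lambda_0}D .
\]
A second integration by parts shows that the last integral is
$\int_0^\infty g\chi=J_+\E_+\chi$. This is at least $J_+A\ge0$ by Step~2. Since
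$R(t_1)\ge\varepsilon\ge\bar\beta$ by \eqref{eq:beps}, we get
$I_+\ge J_+(1+\bar\beta A)$. Together with \eqref{eq:Iminus} and
Lemma~\ref{lem:odds}, this proves \eqref{eq:comparison}. \qed

\subsection{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

The first step adapts the comparison of derivatives used by \citet{AD} and
\citet{ZS}. We need one published result: for every $a>0$, the median of
$\Gamma_a$ exceeds $a-\frac13$ \citep{ChenRubin}.

\emph{A normal bound.} Let $a=V+d-\frac13>V$. For $0<u\le a$ put
\[
r(u)=\sqrt{2\{a\log(a/u)-a+u\}},\qquad
F_1(u)=\Prob(\Gamma_{a+1/3}\le u),\qquad F_2(u)=\Pb(r(u)).
\]
On $(0,a)$ the ratio $F_1'/F_2'$ is a positive constant times $u^{1/3}r(u)/(a-u)$.
Its logarithmic derivative is
\[
\frac1u\Bigl(\frac13+\frac u{a-u}-\frac{a-u}{r(u)^2}\Bigr).
\]
This is non-negative, by the standard inequality
$(1+y)\log(1+y)-y\ge y^2/\{2(1+y/3)\}$ at $y=(a-u)/u$. Both $F_1$ and $F_2$ vanish
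at $0$, so $F_1/F_2$ is non-decreasing. At $u=a$ the ratio is at most one, by the
median bound. Hence $G=F_1(V)\le\Pb(r(V))$.

\emph{The gap between $r(V)$ and $z$.} Put $\xi=z/\sigma$ and
$P(\xi)=1+\xi+\xi^2/6$, so that $a=VP(\xi)$. Then
\[
\frac{r(V)^2-z^2}2=z^2\,\frac{H(\xi)}{\xi^2},\qquad H=P\log P-P+1-\frac{\xi^2}2 .
\]
Direct differentiation gives $H(0)=H'(0)=H''(0)=0$ and
\[
H'''(\xi)=\frac\xi3\cdot\frac{1+\xi/3}{P(\xi)}\cdot\frac{1+\xi/6}{P(\xi)} .
\]
The last two factors are positive and decreasing. By Taylor's formula with
integral remainder, $H/\xi^2$ is therefore non-decreasing and $H/\xi^4$ is
non-increasing. Moreover
\[
H(5/2)=\tfrac{109}{24}\log\tfrac{109}{24}-\tfrac{20}3=0.2062\ldots>0.2 .
\]
It follows that $H(\xi)/\xi^2\ge0.032\min\{1,(0.4\,\xi)^2\}$, that is,
$r(V)^2-z^2\ge2s$. Since $e^{u^2/2}\Pb(u)$ is decreasing,
$\Pb(r(V))\le e^{-s}\Pb(z)$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

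Take $b=1$ and $T=\E S+z\sigma+c(z)$. By Lemma~\ref{lem:extremal}, it suffices to
prove $F\le\Pb(z)$ for an extremal system. Put
\[
x=d-1=z\sigma+\frac{z^2-4}6 .
\]
We use $0.0255<\Pb(1.95)<0.026$.

\emph{Case 1: $x\le0.4$.} Here $c(z)<d\le1.4$, so $z^2<6.4$. Chebyshev's
inequality gives
\[
F\le\frac{\sigma^2}{d^2}=\frac1{z^2}\Bigl(1-\frac{c(z)}d\Bigr)^2
\le\Bigl(\frac{6.4-z^2}{8.4\,z}\Bigr)^2 .
\]
At $z=1.95$ the right side is below $0.0252$. On $[1.95,\sqrt{6.4})$ its
logarithmic derivative is $-4z/(6.4-z^2)-2/z<-(z+1/z)$. By Mills' inequality, the
logarithmic derivative of $\Pb$ is at least $-(z+1/z)$. Hence $F\le\Pb(z)$.

\emph{Estimates for $x>0.4$.} Since $z\ge1.95$, we have
$z\sigma\le x+0.033\le1.0825\,x$. Therefore
\begin{equation}\label{eq:small}
V\le\frac{x^2}3,\qquad \beta_{\max}\le\frac\sigma z\le\frac{2x}7,
\end{equation}
and the first of these gives
\[
\frac{2x^3}{3(V+x)(2V+x)}\ge E(x):=\frac{6x}{(3+x)(3+2x)} .
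\]
The function $xE(x)$ is increasing. It exceeds $0.07$ at $x=0.4$ and equals $1$ at
$x=3$. By Lemma~\ref{lem:gamma}, $G\le\Pb(z)<0.026$. Thus
$A\ge E(x)-0.026/x>0$, and Lemma~\ref{lem:poisson} applies.

\emph{Case 2: $x\ge3$.} Now $E(x)\ge1/x$, so the definition of $A$ gives
$A\ge1/x$. Also $d-\beta_{\max}\ge x$, since $\beta_{\max}\le1$. By
\eqref{eq:comparison}, $F\le G\le\Pb(z)$.

\emph{Case 3: $0.4<x<3$.} By \eqref{eq:small}, $d-\beta_{\max}\ge1+2x/3$ and
$\bar\beta\le2x/7$. The last factor of \eqref{eq:comparison} is therefore at most
\[
1+\frac{2x}7\Bigl(\frac3{3+2x}-E(x)+\frac{0.026}x\Bigr)\le1+\ell,\qquad
\ell=\frac67\cdot\frac{x(3-x)}{(3+x)(3+2x)}+0.0075 .
\]
We bound $\ell$ in two ways. First, $(3+x)(3+2x)-8x(3-x)=10x^2-15x+9>0$, so
$\ell<0.115$. Second, $(3+x)(3+2x)\ge(9+6\sqrt2)x>17.4\,x$, so
$\ell\le(3.15-x)/20$. The function $x^2(3.15-x)/20$ is largest at $x=2.1$, and
hence $x^2\ell<0.232$.

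On the other hand, \eqref{eq:small} gives $0.4\,z/\sigma\ge1.4/x$. So the exponent
in Lemma~\ref{lem:gamma} satisfies
\[
s\ge0.12\min\{1,(1.4/x)^2\}=\min\{0.12,\ 0.2352/x^2\}\ge\ell .
\]
Therefore
\[
\frac F{1-F}\le(1+\ell)\,e^{-s}\,\frac{\Pb(z)}{1-\Pb(z)}\le\frac{\Pb(z)}{1-\Pb(z)},
\]
which completes the proof of the inequality.

\emph{Sharpness.} Let $z>0$ and $c<c(z)$. For integers $a\ge1$, define $\lambda_a$
by $\Prob(\Gamma_a\le\lambda_a)=\Pb(z)$. The one-term Edgeworth expansion for sums
of exponential variables \citep[Section XVI.4]{Feller} gives
\[
\lambda_a=a-z\sqrt a+\frac{z^2-1}3+o(1)\qquad(a\to\infty).
\]
Hence $\lambda_a+z\sqrt{\lambda_a}=a-c(z)+o(1)$. Choose $a$ large, and then
$\lambda$ slightly above $\lambda_a$, so that $\lambda+z\sqrt\lambda+c<a$. A
Poisson variable of mean $\lambda$ is at least $a$ with probability
$\Prob(\Gamma_a\le\lambda)>\Pb(z)$. So there is $n_0>\lambda$ such that
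\begin{equation}\label{eq:witness}
\Prob\bigl(\mathrm{Bin}(n,\lambda/n)>\lambda+z\sqrt\lambda+c\bigr)>\Pb(z)
\qquad(n\ge n_0).
\end{equation}
This binomial variable has mean $\lambda$ and variance below $\lambda$. Thus $c$
cannot replace $c(z)$.

The same argument with the upper gamma quantile, applied to minus a binomial
variable, shows that any valid constant is at least $(4-z^2)/6$. This exceeds
$c(z)$ when $0<z<1$, as stated in Section~\ref{sec:comparison}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

$(a)$ A value $\theta\in[\theta_-,\theta_+]$ is attained on $\Omega_c$ if and only
if $|\hth-\theta|\le z\sqrt{V^*(\theta)}+cb$. Put
$f(\theta)=\theta+z\sqrt{V^*(\theta)}$. By Lemma~\ref{lem:profile}, $f$ is
continuous and concave, with $f(\theta_\pm)=\theta_\pm$. Since
$y=\hth-cb\le\theta_+$, the set $\{f\ge y\}$ is an interval $[L,\theta_+]$.

If $y\le\theta_-$, then $L=\theta_-$. Otherwise the knots of
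Definition~\ref{def:bounds} exist, and
$\vartheta(\tau')<L\le\vartheta(\tau'')$ with $f(L)=y$. The convex quadratic
\[
(y-\theta)^2-z^2\{Q-(\theta-M)^2/N\}
\]
then vanishes at $L$ and is positive just to the left of $L$. So $L$ is its
smaller root, which is \eqref{eq:L}. We have shown that, for
$\theta\in[\theta_-,\theta_+]$,
\begin{equation}\label{eq:miss}
\theta<L_c\iff\hth-\theta>z\sqrt{V^*(\theta)}+cb .
\end{equation}
Reflection about $\theta_0$ gives the corresponding statement for $U_c$, and $(a)$
follows.

$(b)$ The estimator $\hth$ is a sum of independent variables of range at most $b$.
Its mean is $\theta$ and its variance is $V(p)\le V^*(\theta)$. If $\alpha\le0.05$,
then $z>1.95$. Apply Theorem~\ref{thm:tail} to $\hth$ and to $-\hth$, and use
\eqref{eq:miss} and its reflection.

$(c)$ Suppose $b_1=b$ and $0<\lambda<n_1$. Start at the vertex of the cube where
$\theta=\theta_-$, and move $p_1$ inwards by $\lambda/n_1$. Then
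$\theta=\theta_-+b\lambda$ and $\hth=\theta_-+bB$, where
$B\sim\mathrm{Bin}(n_1,\lambda/n_1)$. For every $q$,
\[
V(q)=\sum_ib_i|w_i|q_i(1-q_i)\le b\Bigl(\sum_iw_iq_i-\theta_-\Bigr),
\]
so $V^*(\theta)\le b^2\lambda$. By \eqref{eq:miss}, $\theta<L_c$ whenever
$B>\lambda+z\sqrt\lambda+c$. Now apply \eqref{eq:witness}.

$(d)$ In the same construction take $c=0$ and $\lambda=0.176$. Then
$\lambda+1.96\sqrt\lambda<1$, so the interval misses $\theta$ whenever $B\ge1$.
Its coverage is at most $(1-\lambda/n_1)^{n_1}\le e^{-0.176}<0.84$. This is the
dip familiar from Wilson's one-sample interval \citep{BCD}. \qed

\subsection{Proof of Corollary~\ref{cor:efficient}}\label{app:efficient}

Write $V=V(p)$ and $K=3b^2/2$. In each sample form $\lfloor n_i/2\rfloor$ disjoint
pairs of observations. Give a pair the score
$n_ib_i^2/(2\lfloor n_i/2\rfloor)\le K$ if its members differ, and zero otherwise.
The total score is a sum of independent variables in $[0,K]$ with mean $V$. Its
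average over all pairings is $\widehat V$, as in the representation of
$U$-statistics in \citet{Hoeffding63}. By convexity, for $\lambda>0$,
\[
\E e^{-\lambda\widehat V}\le\exp\{-V(1-e^{-\lambda K})/K\}
\le\exp\{-\lambda V/(1+\lambda K)\}.
\]
For $0<u<V$, Markov's inequality with $1+\lambda K=\sqrt{V/u}$ gives
\[
\Prob(\widehat V\le u)\le\exp\{-(\sqrt V-\sqrt u)^2/K\}.
\]
Hence $\sqrt V\le\sqrt{\widehat V}+\sqrt{K\log(1/\delta)}$ with probability at
least $1-\delta$. By Theorem~\ref{thm:tail},
$|\hth-\theta|\le z'\sqrt V+c(z')b$ with probability at least $1-\alpha+\delta$.
A union bound gives the coverage.

In the stated limit $b^2/V\to0$, so the lower-tail bound gives
$\E(1-\widehat V/V)_+\to0$. Since $\E\widehat V=V$, it follows that
$\E|\widehat V/V-1|\to0$. Finally $z'\to z$, and the terms proportional to $b$ are
$o(\sqrt V)$. \qed

\end{document}
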